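# Learning to Approach Nonconvex Targets in Multi-Objective Competitive RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vector-valued Markov games with unknown transitions when the target set is not convex. In a known game, every approachable set can be reached to accuracy $\epsilon$ in $O(\epsilon^{-2})$ episodes. Yu, Tian, Zhang and Sra (2021) showed that learning preserves this exponent for convex sets. We determine the cost of dropping convexity. At a prescribed episode, no algorithm has a better worst-case guarantee than aiming at the convex hull. If the agent may choose when to stop, it can reach the target, but the exponent depends on the size of the opponent. In games with one unknown transition step and $B\ge2$ opponent actions, the optimal number of episodes is $\tilde\Theta(\epsilon^{-(B+3)})$. With $S$ states and horizon $H$, the optimal exponent is of order $HSB$. Without an opponent it is $3$.

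## 1 Introduction

How long does it take to reach a goal that can be met in several incompatible ways? A plant may be allowed to run at low or at high average load, but not in between. The acceptable return vectors then form a nonconvex set. For an agent that knows the game, this does not affect the rate. Blackwell (1956) approaches a class of sets, now called B-sets, at rate $K^{-1/2}$ in $K$ rounds, and every approachable closed set contains one (Hou, 1971; Spinat, 2002).

Yu et al. (2021) extended Blackwell's theorem to Markov games whose transitions must be learned. Their algorithm, MOMA, keeps the rate $K^{-1/2}$ and assumes a convex target. An approachable convex target is itself a B-set, so the agent knows where to aim before it has learned anything. A nonconvex target only contains a B-set, whose location depends on the unknown transitions.

We therefore ask: *How quickly can an agent reach an approachable set when it must also learn which part of the set is approachable?*

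Two effects drive the answer. To abandon one part of the target for another, the agent may have to outweigh its entire past by a factor $1/\epsilon$. It also learns nothing about an opponent's action until that action is played. The opponent can thus spoil one attempt after another by revealing its actions one at a time.

**Table 1.** Worst-case guarantees for approachable targets.

| Setting | Distance at episode $K$ | Episodes until the distance is at most $\epsilon$ |
|---|---|---|
| closed target, known game | $O(K^{-1/2})$ | $O(\epsilon^{-2})$ |
| convex target, unknown game (Yu et al., 2021) | $\tilde O(K^{-1/2})$ | $\tilde O(\epsilon^{-2})$ |
| nonconvex target, unknown MDP (**this work**) | $\tilde\Theta(K^{-1/3})$ | $\tilde\Theta(\epsilon^{-3})$ |
| nonconvex target, unknown game (**this work**) | does not vanish | $\tilde\Theta(\epsilon^{-(B+3)})$ if $H=2$; $\epsilon^{-\Theta(HSB)}$ in general |

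**Summary of our contributions.**

- For each compact target, we identify the best distance that can be guaranteed at a prescribed episode. Its limit is the Hausdorff distance from the target to its convex hull (Theorem 1).
- We give an algorithm that reaches any approachable target and adapts when the target is not approachable (Theorem 2).
- We prove matching lower bounds (Theorem 3). If the consequences of $N\ge2$ opponent choices are unknown, the optimal exponent is exactly $N+4$. For $N=1$ it is $14/3$.
- For Markov decision processes (MDPs), we show that the optimal rate falls from $K^{-1/2}$ to $K^{-1/3}$ as soon as the target is nonconvex (Theorem 5).

### 1.1 Related Work

**Approachability in known games.** Perchet (2014, Section 1.1) surveys the theory of B-sets. Within each phase, our algorithm uses Blackwell's projection rule and a form of his analysis.

**Approachability with learning.** The closest work is Yu et al. (2021), whose model we use. Miryoosefi and Jin (2022) treat convex targets through reward-free exploration. Kalathil et al. (2014) give an asymptotic learning algorithm for Stackelberg stochastic games. To our knowledge, no finite-sample bound was available for general nonconvex approachable sets in unknown Markov games.

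**Targets defined in hindsight.** Mannor et al. (2014) and Marinov et al. (2026) let the target depend on the opponent's realized play. The impossibility examples of Mannor et al. exploit the slow movement of an average, as ours do. Our target is fixed in advance and is easy to reach for an informed agent.

**Exploration.** We select models optimistically, as in Jaksch et al. (2010). We charge each failure to a newly learned part of the model, as in Brafman and Tennenholtz (2002).

**Risk-averse bandits.** The rate $K^{-1/3}$ occurs for the mean–variance criterion, a particular nonconvex objective (Sani et al., 2012; Vakili and Zhao, 2016). Theorem 5 rests on the same tradeoff between exploring and committing.

## 2 Background and Problem Setup

### 2.1 Vector-valued Markov Games

**Model.** There are $S$ states, $A$ agent actions and $B$ opponent actions. An episode starts at a fixed state $s_1$ and lasts $H\ge2$ steps. At step $h$ the players act simultaneously, the agent receives $\mathbf r_h(s,a,b)\in[0,1]^d$, and the next state is drawn from $P_h(\cdot\mid s,a,b)$. The agent knows $\mathbf r$ and observes states and both players' actions. The opponent may know $P$ and use the whole history.

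Let $\hat{\mathbf V}^k$ be the return of episode $k$, and let $\mathbf W^k$ be the average of the first $k$ returns. Both lie in $[0,H]^d$, whose diameter is $R=H\sqrt d$. Distances are Euclidean.

**Columns.** A *column* is a triple $u=(h,s,b)$ with $h<H$, and with $s=s_1$ if $h=1$. It carries the $A$ distributions $P_h(\cdot\mid s,a,b)$. We allow some columns to be given to the agent and write $N\ge1$ for the number of unknown ones. The model of Yu et al. is *fully unknown*, with $N=B+(H-2)SB$. For $H=2$ it is a repeated matrix game with unknown, noisy payoffs.

### 2.2 Scalar Reduction and B-sets

For $\theta\in\mathbb R^d$, let $V_P^\star(\theta)$ be the value of the game in which the agent minimizes the expectation of $\theta\cdot\hat{\mathbf V}$. Backward induction gives a Markov *minimax policy* that guarantees this value against every history-dependent opponent. The function $V_P^\star$ is continuous and positively homogeneous.

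A nonempty compact set $C\subseteq[0,H]^d$ is a *B-set for $P$* if every $x\in\mathbb R^d$ has a nearest point $y\in C$ such that
$$V_P^\star(x-y)\le (x-y)\cdot y. \tag{1}$$
The cube $[0,H]^d$ is always a B-set. The target $\mathbb W\subseteq[0,H]^d$ is known, nonempty and compact.

**Assumption 1 ($\delta$-approachability).** Some B-set $C$ for the true kernel satisfies $\max_{y\in C}\operatorname{dist}(y,\mathbb W)\le\delta$.

When $\delta=0$ we call $\mathbb W$ *approachable*. This is the classical necessary and sufficient condition (Perchet, 2014, Theorem 1.2), applied to the normal form of an episode.

Our lower bounds hold under a stronger promise. Call $\mathbb W$ *point-satisfiable* if one policy has the same expected return $w\in\mathbb W$ against every opponent. Then $\{w\}$ is a B-set, and $\mathbb W$ is satisfiable in the sense of Yu et al.

The *hitting time* is
$$\tau_\epsilon=\min\{k\ge1:\operatorname{dist}(\mathbf W^k,\mathbb W)\le\epsilon\}.$$
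Asymptotic notation treats $S,A,B,H,d$ as fixed, and tildes hide logarithms.

## 3 Prescribed Episodes: The Convex Hull Is Optimal

Let $\kappa(\mathbb W)=\max_{x\in\operatorname{conv}\mathbb W}\operatorname{dist}(x,\mathbb W)$. This vanishes exactly when $\mathbb W$ is convex.

Suppose $\mathbb W$ is approachable. Taking $x=t\theta$ in (1), dividing by $t$ and letting $t\to\infty$ gives $V_P^\star(\theta)\le\max_{y\in\mathbb W}\theta\cdot y$. Hence $\operatorname{conv}\mathbb W$ satisfies the half-space condition of Yu et al. By their Theorem 1, MOMA approaches the hull at rate $\tilde O(K^{-1/2})$ with high probability. It therefore guarantees
$$\operatorname{dist}(\mathbf W^K,\mathbb W)\le\kappa(\mathbb W)+\tilde O(K^{-1/2}).$$
The first term cannot be reduced.

**Theorem 1.** *Let $\mathbb W\subseteq[0,H-1]^d$ be nonempty and compact. There are at most $d+1$ games with a common reward function, with $S,A\le d+1$ and $B<2^{d+1}$, in each of which $\mathbb W$ is point-satisfiable, such that the following holds. For every $K$ and every algorithm, in one of these games some opponent forces*
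$$\operatorname{dist}(\mathbf W^K,\mathbb W)\ge\kappa(\mathbb W)-(d+1)R/K$$
*with probability at least $1/(d+1)$.*

**Why hitting times.** Theorem 1 rules out a vanishing high-probability bound at any episode fixed in advance. We therefore let the agent decide when to stop. Equivalently, we measure the best distance among the first $K$ averages.

## 4 A Phased Algorithm

Fix $\epsilon\in(0,R]$, a failure probability $p\in(0,1)$, and an initial length $n_0$. Set
$$\Lambda=\lceil 8RH/\epsilon\rceil,\qquad \ell=\lceil 2S+2\ln(2N^2A\Lambda^2/p)\rceil,\qquad n_j=\Lambda^jn_0 .$$

The *level* of an unknown column is the largest integer $i\le\Lambda^2$ such that each of its $A$ distributions has been sampled at least $i\ell$ times. A column of level $\Lambda^2$ is *finished*.

A kernel is *plausible* if it agrees with the known columns and fits the data in the following sense. In every unknown column of level $i\ge1$, each distribution is within total variation distance $1/(2\sqrt i)$ of the empirical distribution of its first $i\ell$ samples.

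**Algorithm 1.** Play uniformly random actions for $n_0$ episodes. Then, for phases $j=1,2,\dots$:

1. **Planning.** Consider all pairs $(P',C)$ with $P'$ plausible and $C$ a B-set for $P'$. Choose a pair $(P^j,C^j)$ for which $\max_{y\in C}\operatorname{dist}(y,\mathbb W)$ is within $RH/\Lambda$ of the infimum.
2. **Dual update and play.** For $k=n_{j-1}+1,\dots,n_j$, let $y_k\in C^j$ be the point given by (1) for $P^j$ and $x=\mathbf W^{k-1}$. Follow the minimax policy of $P^j$ for $\theta=\mathbf W^{k-1}-y_k$. At each step, with probability $1/\Lambda$, play a uniformly random action instead.
3. **Test and model update.** Stop if $\operatorname{dist}(\mathbf W^{n_j},C^j)\le7RH/\Lambda$. Otherwise the phase *fails*, and the levels are updated.

**Theorem 2.** *Let $\mathbb W$ be $\delta$-approachable. With probability at least $1-p$, Algorithm 1 stops at an episode $k$ with $\operatorname{dist}(\mathbf W^k,\mathbb W)\le\delta+\epsilon$, where*

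1. *$k\le NA\ell\,\Lambda^{N+3}$ in the fully unknown model;*
2. *$k\le NA\ell\,\Lambda^{N+4}$ for any set of $N$ unknown columns;*
3. *$k\le 2A\ell\,\Lambda^{14/3}$ if $N=1$.*

*Here $n_0=NA\ell\Lambda^3$ in the first two cases and $n_0=\lceil A\ell\Lambda^{5/3}\rceil$ in the third. With restarts, $\mathbb E\tau_{\delta+\epsilon}$ is at most twice the stated bound evaluated at $p=\Lambda^{-N-2}/4$.*

**Remark.** The algorithm does not use $\delta$. The guarantee concerns the number of episodes, and we make no claim that the planning step is computationally efficient.

**Where the exponent comes from.** An attempt of length $n$ can be spoiled by about $\epsilon n$ plays of an unfinished column. The agent can afford to explore only an $\epsilon$ fraction of the time, so it collects about $\epsilon^2n$ samples of each entry of that column. It needs $\epsilon^{-2}$ samples. Thus every failed attempt of length at least $\epsilon^{-4}$ finishes a column, and each new attempt costs a further factor $1/\epsilon$.

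## 5 Matching Lower Bounds

Let $M=(B-1)\max\{1,(H-2)(S-9)\}$.

**Theorem 3.** *Let $d\ge5$ and $S\ge10$, and consider any row of the table.*

| Case | Model | Conditions | $\alpha$ |
|---|---|---|---|
| 1 | fully unknown | $B\ge2$, $A\ge M+3$ | $M+4$ |
| 2 | $N$ suitably chosen unknown columns | $2\le N\le M$, $A\ge N+3$ | $N+4$ |
| 3 | one suitably chosen unknown column | $B\ge2$, $A\ge4$ | $14/3$ |
| 4 | fully unknown | $B=1$, $A\ge2$ | $3$ |

*There are a reward function, a target of $A$ points, and constants $c,p_0,\epsilon_0>0$ depending only on the sizes, with the following property. For every $\epsilon\le\epsilon_0$ and every algorithm, there are a kernel making the target point-satisfiable and an opponent such that*
$$\Pr(\tau_\epsilon>c\,\epsilon^{-\alpha})\ge p_0 .$$

Cases 2 and 3 match Theorem 2 at every horizon. Case 1 matches it for $H=2$, where $N=B$ and $M=B-1$.

**Corollary 4.** *In the fully unknown model with $H=2$, $d\ge5$, $S\ge10$, $B\ge2$ and $A\ge B+2$, the minimax expected hitting time over approachable targets is $\Omega(\epsilon^{-(B+3)})$ and $O(\epsilon^{-(B+3)}\log(1/\epsilon))$.*

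In terms of rates, the best high-probability bound on $\min_{k\le K}\operatorname{dist}(\mathbf W^k,\mathbb W)$ is $\tilde\Theta(K^{-1/(B+3)})$. For fully unknown games with $H\ge3$, under the conditions of Case 1, the optimal exponent lies between
$$(H-2)(S-9)(B-1)+4\qquad\text{and}\qquad (H-2)SB+B+3 .$$
In particular, no bound polynomial in $S,A,B,H,d$ and $1/\epsilon$ is possible.

In the hard instances, each agent action corresponds to one target point. The opponent reveals a column that biases whichever action the agent has favored so far. Early on, it can use a column more than once. It first plays a large bias rarely, which keeps a smaller bias on another action hidden for later.

## 6 Application to MDPs

When $B=1$, nobody can withhold information, and a guarantee at a prescribed episode becomes possible again.

**Theorem 5.** *Let $B=1$.*

1. *Given $K$, there is an algorithm that guarantees $\operatorname{dist}(\mathbf W^K,\mathbb W)\le\delta+\tilde O(K^{-1/3})$ with probability $1-p$ whenever $\mathbb W$ is $\delta$-approachable. The hidden factor is polynomial in $S,A,H,d$ and $\log(K/p)$.*
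2. *For every nonconvex compact $\mathbb W\subset(0,H-1)^d$ there is $c>0$ such that the following holds for all large $K$. For every algorithm there is an MDP with $S=A=2$ in which $\mathbb W$ is point-satisfiable and $\Pr(\operatorname{dist}(\mathbf W^K,\mathbb W)\ge cK^{-1/3})\ge c$.*

Part 1 gives $\tau_\epsilon=\tilde O(\epsilon^{-3})$ with high probability for approachable targets, matching Case 4 of Theorem 3.

## 7 Conclusion and Future Work

Convexity does not affect Blackwell's rate in a known game, but it is necessary for that rate to survive learning. Without it, the optimal exponent grows by one with each additional unknown column once $N\ge2$.

Several questions remain. For fully unknown games with $H\ge3$, our upper and lower exponents agree only to leading order. The lower bounds use five objectives and more agent actions than biased columns, so smaller games may admit better exponents. It would also be useful to identify nonconvex targets for which the planning step is tractable.

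## References

- D. Blackwell (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.
- R. Brafman and M. Tennenholtz (2002). R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR* 3.
- A. Dvoretzky and P. Erdős (1951). Some problems on random walk in space. *Second Berkeley Symposium*.
- T.-F. Hou (1971). Approachability in a two-person game. *Ann. Math. Statist.* 42.
- T. Jaksch, R. Ortner and P. Auer (2010). Near-optimal regret bounds for reinforcement learning. *JMLR* 11.
- C. Jin, A. Krishnamurthy, M. Simchowitz and T. Yu (2020). Reward-free exploration for reinforcement learning. *ICML*.
- D. Kalathil, V. Borkar and R. Jain (2014). Approachability in Stackelberg stochastic games with vector costs. arXiv:1411.0728.
- S. Mannor, V. Perchet and G. Stoltz (2014). Approachability in unknown games: online learning meets multi-objective optimization. arXiv:1402.2043.
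- T. V. Marinov, M. Mohri, P. Okoroafor, J. Schneider and J. Zimmert (2026). Efficient opportunistic approachability. arXiv:2602.21328.
- S. Miryoosefi and C. Jin (2022). A simple reward-free approach to constrained reinforcement learning. *ICML*.
- T. Motzkin (1935). Sur quelques propriétés caractéristiques des ensembles convexes. *Rend. Accad. Naz. Lincei* 21.
- V. Perchet (2014). Approachability, regret and calibration: implications and equivalences. *J. Dynamics and Games* 1. Numbering as in arXiv:1301.2663.
- A. Sani, A. Lazaric and R. Munos (2012). Risk-aversion in multi-armed bandits. *NeurIPS*.
- X. Spinat (2002). A necessary and sufficient condition for approachability. *Math. Oper. Res.* 27.
- S. Vakili and Q. Zhao (2016). Risk-averse multi-armed bandit problems under mean-variance measure. *IEEE J. Sel. Top. Signal Process.* 10.
- T. Yu, Y. Tian, J. Zhang and S. Sra (2021). Provably efficient algorithms for multi-objective competitive RL. arXiv:2102.03192.

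## A Proof for Section 3

**Proof of Theorem 1.** Choose $x\in\operatorname{conv}\mathbb W$ at distance $\kappa(\mathbb W)$ from $\mathbb W$. By Carathéodory's theorem, $x$ is a convex combination $\sum_{i=1}^m\lambda_iw_i$ of $m\le d+1$ points of $\mathbb W$.

States and agent actions are indexed by $[m]$. The first step pays zero. Afterwards, state $i$ is absorbing and pays $w_i/(H-1)$ per step. An opponent action is a proper subset $F\subsetneq[m]$.

Under a reference kernel $P^0$, the first action $a$ leads to state $a$ if $a\notin F$, and to state $\min([m]\setminus F)$ otherwise. For $j\in[m]$, the kernel $P^j$ is the same except that action $j$ always leads to state $j$. Thus $\mathbb W$ is point-satisfiable in each of $P^1,\dots,P^m$.

Choose nonnegative integers $q_i$ with sum $K$ and $|q_i-\lambda_iK|\le1$. The opponent plays the set of states $i$ that have already been entered in $q_i$ episodes. Under $P^0$, no count exceeds its quota, so all quotas are met exactly after $K$ episodes. Hence $\|\mathbf W^K-x\|\le mR/K$.

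For some $j$, episode $K$ enters state $j$ with $P^0$-probability at least $1/m$. Along every such history, $j\notin F$ in all $K$ episodes. The kernels $P^0$ and $P^j$ differ only when $j\in F$, so these histories have the same probability under $P^j$. ∎

## B Proofs for Section 4

Write $\gamma=1/\Lambda$ and $x_j=n_j/(NA\ell\Lambda^2)$. In all three cases, $x_j\ge1$ for $j\ge1$.

Fix a phase $j$, condition on its past, and suppose that the true kernel is plausible. For an unknown column $u$ of level $i$, put $\beta(u)=1/\sqrt{\max\{i,1\}}$. For a known column, put $\beta(u)=0$. Then $P$ and $P^j$ differ by at most $\beta(u)$ in total variation on each distribution of $u$. Let $v(u)$ be the number of visits to $u$ during the phase.

**Lemma 6 (Tracking).** *With probability at least $1-e^{-\ell/2}$,*
$$\operatorname{dist}(\mathbf W^{n_j},C^j)\le5RH\gamma+\frac R{n_j}\sum_{u\text{ unknown, unfinished}}\beta(u)v(u).$$

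**Proof.** Let $n=n_j$, $D_k=k\operatorname{dist}(\mathbf W^k,C^j)$ and $z_k=(k-1)(\mathbf W^{k-1}-y_k)$. Since $\|z_k\|=D_{k-1}$,
$$D_k^2\le\|z_k+\hat{\mathbf V}^k-y_k\|^2\le D_{k-1}^2+2z_k\cdot(\hat{\mathbf V}^k-y_k)+R^2 .$$
Put $\Psi_k=\sqrt{D_k^2+R^2n}$ and $\phi_k=z_k/\Psi_{k-1}$, so that $\|\phi_k\|\le1$. Concavity of the square root gives
$$\Psi_k\le\Psi_{k-1}+\phi_k\cdot(\hat{\mathbf V}^k-y_k)+\frac R{2\sqrt n}. \tag{2}$$

Compare episode $k$ with an ideal episode that has the same opponent, kernel $P^j$ and no exploration. By (1), $\phi_k\cdot(\hat{\mathbf V}-y_k)$ has nonpositive mean in the ideal episode.

Couple the two episodes step by step, and let $u_h$ be the column visited at step $h$ of the real one. They separate with probability at most $H\gamma+\mathbb E\sum_{h<H}\beta(u_h)$. Their returns differ by at most $R$. Therefore
$$Y_k=\phi_k\cdot(\hat{\mathbf V}^k-y_k)-R\sum_{h<H}\beta(u_h)$$
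has conditional mean at most $RH\gamma$. Also $|Y_k|\le RH$. By Azuma–Hoeffding, $\sum_kY_k\le2nRH\gamma$ except with probability $e^{-n\gamma^2/2}\le e^{-\ell/2}$.

Sum (2) over the phase, using $\Psi_{n_{j-1}}\le R\gamma n+R\sqrt n$ and $n^{-1/2}\le\gamma$. This gives
$$\frac{D_n}n\le\frac52R\gamma+2RH\gamma+\frac Rn\sum_u\beta(u)v(u).$$
Finished columns have $\beta=\gamma$, so together they contribute at most $RH\gamma$. Since $H\ge2$, the claim follows. ∎

**Lemma 7 (A failure raises a level).** *Except with probability $(1+NA)e^{-\ell/2}$, the following holds. If phase $j$ fails, some unknown column of level $i<\Lambda^2$ reaches level at least*
$$\min\bigl\{\Lambda^2,\;x_j\sqrt{\max\{i,1\}}\bigr\}.$$

**Proof.** On the event of Lemma 6, a failure implies that the sum appearing there exceeds $2H\gamma n_j\ge4\gamma n_j$. So some unknown, unfinished column satisfies
$$v(u)\ge v_0(u):=\left\lceil\frac{4\gamma n_j}{N\beta(u)}\right\rceil .$$

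The players move simultaneously. Hence, conditionally on the past and on a visit to $u$, each agent action has probability at least $\gamma/A$. Moreover, $v_0(u)\gamma/A\ge4\ell x_j/\beta(u)\ge4\ell$.

Fix $u$ and an action $a$. By the Chernoff bound, the probability that $v_0(u)$ visits occur and fewer than $2\ell x_j/\beta(u)$ of them use $a$ is at most $e^{-\ell/2}$. Take a union bound over $u$ and $a$, and use $\lfloor2x_j/\beta(u)\rfloor\ge x_j/\beta(u)$. ∎

**Proof of Theorem 2.** Let $J=N$, $N+1$ or $3$ in Cases 1, 2 or 3, respectively. We exclude three kinds of bad events.

First, the empirical distribution of $i\ell$ samples has total variation error above $1/(2\sqrt i)$ with probability at most $2^Se^{-\ell/2}$. This follows from Hoeffding's inequality and a union bound over sets of states. Thus the true kernel is always plausible, except with probability $NA\Lambda^22^Se^{-\ell/2}$.

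Second, we exclude the exceptional events of Lemma 7 in the first $J$ phases.

Third, in Case 1, some column at $(1,s_1)$ is visited at least $n_0/B\ge A\ell\Lambda^3$ times during the initial uniform play. By the Chernoff bound, every such column becomes finished, except with probability $NAe^{-\ell/2}$.

Since $J\le N+2$ and $\Lambda\ge16$, the total probability of these events is at most $2N^2A\Lambda^22^Se^{-\ell/2}\le p$. Suppose none occurs.

In Cases 1 and 2 we have $x_j\ge\Lambda^2$, so every failure finishes a new column. There are therefore at most $N-1$ and $N$ failures, respectively.

In Case 3 we have $x_1\ge\Lambda^{2/3}$ and $x_2\ge\Lambda^{5/3}$. One failure raises the level of the unknown column to at least $\Lambda^{2/3}$. A second raises it to $\Lambda^{5/3}\Lambda^{1/3}=\Lambda^2$. A third failure is then impossible.

So the algorithm stops by episode $n_J$, which gives the stated bounds. Since the true kernel is plausible, every point of $C^j$ is within $\delta+RH\gamma$ of $\mathbb W$. The final distance is thus at most $\delta+8RH\gamma\le\delta+\epsilon$.

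For the expectation, run $J$ phases without stopping and then discard the data. Play uniformly until episode $2n_J$, and repeat with $2n_J$ in place of $n_0$. The proof above allows an arbitrary initial average and larger values of $x_j$. Hence each round reaches distance $\delta+\epsilon$ with conditional probability at least $1-p$. Each restart multiplies the elapsed time by $2\Lambda^J$, so
$$\mathbb E\tau_{\delta+\epsilon}\le n_J\sum_{i\ge0}(2\Lambda^Jp)^i\le2n_J .\qquad∎$$

## C Proofs for Section 5

Throughout this appendix, $\epsilon$ is sufficiently small in terms of the sizes of the game. We first defeat the agent in a process whose transitions change over time, and then compare that process with a fixed game.

### C.1 The games

Each episode passes through exactly one of $G=\max\{1,(H-2)(S-9)\}$ *nodes*, chosen uniformly. For $H=2$ the only node is $(1,s_1)$. For $H\ge3$ the nodes are $S-9$ states at each of the steps $2,\dots,H-1$. In that case the episode starts in a waiting state, which ignores the actions and delivers it to a uniformly random node.

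From its node, the episode enters one of eight absorbing states $\xi\in\{\pm1\}^3$. The three signs are independent, and the last two are fair. If the agent plays $a$ in column $u$, the first sign has mean $e(a,u)\in[0,\frac12]$, which we call the *bias*.

Let $w_a=(\cos\frac{2\pi a}A,\sin\frac{2\pi a}A)$. The return of the episode is $(w_a,\xi)$, and the target is
$$\mathbb W=\{(w_a,0,0,0):a\in[A]\}.$$
To obtain rewards in $[0,1]^d$, pay $(w_a+\mathbf 1)/2$ in the first two coordinates at the node, and $(\xi+\mathbf 1)/2$ in the next three at step $H$. All other rewards are zero. This halves distances and affects only constants, so we use the centered coordinates.

If some action has zero bias in every column, the target is point-satisfiable.

Let $X_k$ be the sum of the first $k$ vectors $\xi$, and let $X_{k,1}$ be its first coordinate. Let $O_k(a)$ count the episodes up to $k$ whose action at the node is not $a$. Put $\sigma=1-\cos(2\pi/A)$, so that $w_a\cdot(w_a-w_{a'})\ge\sigma$ for $a'\ne a$. If $\mathbf W^k$ is within $\epsilon$ of $(w_a,0,0,0)$, then
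$$\|X_k\|\le\epsilon k\qquad\text{and}\qquad O_k(a)\le\epsilon k/\sigma. \tag{3}$$

### C.2 The first $\epsilon^{-2}$ episodes

Initially the noise alone keeps the agent away. The following is a standard escape estimate in the style of Dvoretzky and Erdős (1951).

**Lemma 8.** *There are absolute constants $c_0,p_1>0$ such that the following holds for $n_0=\lfloor c_0^2\epsilon^{-2}\rfloor$. If all biases are zero, the event*
$$E_0=\bigl\{\|X_k\|>\epsilon k\text{ for all }1\le k\le n_0,\ \text{ and }X_{n_0,1}\ge3\epsilon n_0\bigr\}$$
*has probability at least $p_1$.*

**Proof.** Each coordinate of $X_k$ takes any given value with probability at most $k^{-1/2}$, so $\Pr(X_k=x)\le k^{-3/2}$. The walk is therefore transient. Let $q>0$ be the probability that it never returns to zero. On that event, $\|X_k\|>\epsilon k$ for $1\le k<1/\epsilon$.

Take $c_0\le1/2$. For $m=2^j\lceil1/\epsilon\rceil\le n_0$, put $r=2\epsilon m$, so that $1\le r^2\le m$. Suppose the walk is within $r$ of zero at some time in $[m,2m]$. By the strong Markov property and Chebyshev's inequality, it then spends on average at least $\frac23r^2$ times of $[m,3m]$ within $4r$ of zero. The unconditional mean of that count is at most $3m(9r)^3m^{-3/2}$.

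The supposed event thus has probability $O(r/\sqrt m)=O(\epsilon\sqrt m)$. Summing over $j$ gives $O(c_0)$. In addition,
$$\Pr(|X_{n_0,1}|<3\epsilon n_0)\le(6\epsilon n_0+1)/\sqrt{n_0}=O(c_0).$$
By symmetry of the walk, $\Pr(E_0)\ge\frac12(q-O(c_0))$. This is at least $q/4$ for small $c_0$. ∎

### C.3 The opponent

Call opponent action $0$ *neutral*. Let $U_0$ be the neutral column at one fixed node, and let $U_1,\dots,U_M$ be the non-neutral columns at the nodes. In Cases 2 and 3, the unknown columns are $U_1,\dots,U_N$.

A *schedule* is a list of triples $(\lambda_t,u_t,\rho_t)$ for $t=1,\dots,T$. The three entries specify the end of a time slot, the column used in it, and the size of its bias. We use the following schedules.

| Case | Schedule |
|---|---|
| 1 | $(3,U_0,1),\ (4,U_1,0),\ (5,U_1,1)$, then $(j+4,U_j,0)$ for $2\le j\le M$ |
| 2 | $(3,U_1,0),\ (4,U_2,0),\ (5,U_1,1),\ (6,U_2,1)$, then $(j+4,U_j,0)$ for $3\le j\le N$ |
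| 3 | $(\frac83,U_1,0),\ (\frac{11}3,U_1,\frac13),\ (\frac{14}3,U_1,1)$ |
| 4 | $(3,U_0,1)$ |

Set $\lambda_0=2$. In every case $0<\lambda_t-\lambda_{t-1}\le1$, $\lambda_T=\alpha$ and $T<A$. The column $U_0$ occurs only in the first slot, with $\rho_1=1$. Finally, whenever $t'<t$ and $u_{t'}=u_t$,
$$\rho_{t'}\le\rho_t\qquad\text{and}\qquad\lambda_{t'}\le2+2\rho_t-\rho_{t'}. \tag{4}$$

Let $L$ be an absolute constant, fixed in Lemma 9, and put $\eta=2GL\epsilon<1$. With $n_0$ from Lemma 8, define
$$n_t=\Bigl\lfloor\Bigl(\frac\sigma{8\epsilon}\Bigr)^{\lambda_t-\lambda_{t-1}}\Bigr\rfloor n_{t-1},\qquad o_t=\frac{4\epsilon n_t}\sigma,\qquad \Delta_t=\frac{\eta^{\rho_t}}2,\qquad f_t=\eta^{1-\rho_t}.$$
Then $n_t=\Theta(\epsilon^{-\lambda_t})$, $n_t\ge2n_{t-1}$, $o_t\le n_{t-1}/2$ and $f_t\Delta_t=GL\epsilon$.

Slot $t$ consists of episodes $n_{t-1}+1,\dots,n_t$. Its *leader* $i_t$ is the action played most often at the nodes in the first $n_{t-1}$ episodes, with ties broken by index. Episode $k$ of slot $t$ is *active* if $O_{k-1}(i_t)<o_t$.

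If an active episode reaches the node of $u_t$, the opponent plays the action of $u_t$ with probability $f_t$. In all other situations it plays $0$. Slot $t$ contains at most $o_t+1=O(\epsilon n_t)$ active episodes whose action is not the leader.

Define a *reference process* $Q$ as follows. All biases start at zero. At the start of slot $t$, if $e(i_t,u_t)$ is still zero, it is set to $\Delta_t$. By (4), $e(i_t,u_t)\ge\Delta_t$ throughout slot $t$.

**Lemma 9.** *For a sufficiently large absolute constant $L$, every algorithm satisfies $Q(\tau_\epsilon>n_T)\ge p_1/2$.*

**Proof.** Condition on any history of $n_0$ episodes in $E_0$. By (3), the target has not been reached so far.

For an episode $k$ in slot $t$, let $a^k$ be its action at the node and let $\chi_k$ indicate that it is active. Put
$$Y_k=\xi^k_1-L\epsilon\chi_k+GL\epsilon\,\chi_k\mathbf 1\{a^k\ne i_t\}.$$
All biases are nonnegative. Given the past, the node and $a^k$, the mean of $\xi_1^k$ is therefore at least
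$$GL\epsilon\,\chi_k\bigl(\mathbf 1\{\text{the node is that of }u_t\}-\mathbf 1\{a^k\ne i_t\}\bigr).$$
The node is uniform, so $Y_k$ has nonnegative mean given the past. Also $|Y_k|\le2$.

Suppose (3) holds for an action $a$ at a time $k\in(n_0,n_T]$. Consider any episode $k'$ with $\max\{n_0,k/2\}<k'\le k$, and let $t'$ be its slot. Since $k<2n_{t'}$,
$$O_k(a)\le2\epsilon n_{t'}/\sigma<o_{t'}\le n_{t'-1}/2 .$$
The count $O_k(a)$ is nondecreasing in $k$. It follows that $a=i_{t'}$ and that episode $k'$ is active. Hence at least $(k-n_0)/2$ episodes in $(n_0,k]$ are active.

Only $O(\epsilon k)$ active episodes up to time $k$ use an action other than their leader. Indeed, each completed slot $t'$ contributes $O(\epsilon n_{t'})$, and the current slot contributes at most $\epsilon k/\sigma$. The last term in the definition of $Y$ thus sums to $O(\epsilon^2k)\le\epsilon k$. Consequently,
$$\epsilon k\ \ge\ X_{k,1}\ \ge\ 3\epsilon n_0+\sum_{k'=n_0+1}^kY_{k'}+\frac{L\epsilon}2(k-n_0)-\epsilon k,$$
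which rearranges to
$$\sum_{k'=n_0+1}^kY_{k'}\le-\epsilon n_0-\Bigl(\frac L2-2\Bigr)\epsilon(k-n_0). \tag{5}$$

Let $\zeta=(L/4-1)\epsilon>0$. By Hoeffding's lemma, $\exp\bigl(-\zeta\sum_{k'=n_0+1}^kY_{k'}-2\zeta^2(k-n_0)\bigr)$ is a supermartingale. By Ville's inequality, (5) holds for some $k$ with probability at most $\exp(-(L/4-1)\epsilon^2n_0)$. Since $\epsilon^2n_0\ge c_0^2/2$, a large absolute $L$ makes this at most $1/2$. Lemma 8 completes the proof. ∎

### C.4 Passing to a fixed game

**Proof of Theorem 3.** By Lemma 9, there are fixed actions $j_1,\dots,j_T$ for which the event
$$E=\{\tau_\epsilon>n_T,\ i_t=j_t\text{ for all }t\}$$
satisfies $Q(E)\ge p_1A^{-T}/2$. Define $Q'$ like $Q$, with $j_t$ in place of $i_t$ both in the opponent's rule and in the setting of biases. The two processes agree along histories in $E$, so $Q'(E)=Q(E)$.

Let $\Pr$ be the law with the same opponent as $Q'$, but with all the final biases of $Q'$ present from the first episode. This is a Markov game with a fixed kernel, and its biases lie in unknown columns. Since $T<A$, some action is unbiased, so the target is point-satisfiable.

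Suppose $Q'$ first sets the bias of $(j_t,u_t)$ in slot $t$. Call a play of this pair before slot $t$ *early*. The transition laws of $Q'$ and $\Pr$ differ only at early plays.

Let $Z=dQ'/d\Pr$ on the first $n_T$ episodes. An early play contributes a factor to $Z$ whose conditional $Q'$-mean is
$$\frac12\Bigl(\frac1{1+\Delta_t}+\frac1{1-\Delta_t}\Bigr)\le1+2\Delta_t^2 .$$
Let $\pi_{k,t}$ be the probability that episode $k$ is an early play for slot $t$, given the past, the node and the agent's action. It is zero if slot $t$ sets no bias. We claim that, on every history,
$$\sum_t\Delta_t^2\sum_k\pi_{k,t}\le\Gamma \tag{6}$$
for a constant $\Gamma$ independent of $\epsilon$.

If $u_t=U_0$, then $t=1$, and the contribution is at most $\Delta_1^2n_0=O(1)$.

Otherwise, an early play can occur only in an active episode of a slot $t'<t$ with $u_{t'}=u_t$. For such a slot $j_{t'}\ne j_t$, since the bias would otherwise have been set already. So the agent plays $j_t$ in only $O(\epsilon n_{t'})$ of its active episodes, and $\pi_{k,t}\le f_{t'}$ in each. By (4), slot $t'$ contributes
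$$O(\Delta_t^2f_{t'}\epsilon n_{t'})=O\bigl(\epsilon^{\,2+2\rho_t-\rho_{t'}-\lambda_{t'}}\bigr)=O(1).$$
This proves (6).

Multiply the factor of episode $k$ in $Z$ by $\exp(-2\sum_t\Delta_t^2\pi_{k,t})$. The resulting products form a $Q'$-supermartingale, so (6) gives $\mathbb E_{Q'}Z\le e^{2\Gamma}$. By Cauchy–Schwarz,
$$Q'(E)^2\le\mathbb E_{Q'}[Z]\;\mathbb E_{Q'}[\mathbf 1_E/Z]\le e^{2\Gamma}\Pr(E).$$
Therefore $\Pr(\tau_\epsilon>n_T)\ge e^{-2\Gamma}p_1^2A^{-2T}/4=:p_0$, where $n_T=\Theta(\epsilon^{-\alpha})$. ∎

## D Proof for Section 6

**Proof of Theorem 5, part 1.** Let $\mathcal V$ be the convex hull of the expected returns of deterministic Markov policies. Every B-set $C$ meets $\mathcal V$. To see this, take $x\in\mathcal V$ closest to $C$, and take $y$ as in (1). Then $x$ is the projection of $y$ onto $\mathcal V$, so $(x-y)\cdot(v-y)\ge\|x-y\|^2$ for all $v\in\mathcal V$. By (1), the left side is nonpositive for some $v$, which forces $x=y$. Hence some point of $\mathcal V$ is within $\delta$ of $\mathbb W$.

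We use the following guarantee of Jin et al. (2020, Section 3). For $\Delta\in(0,1)$, exploring for $n=\operatorname{poly}(S,A,H,\log\frac1{p\Delta})\,\Delta^{-2}$ episodes yields an estimated kernel. With probability $1-p/2$, it evaluates every policy under every $[0,1]$-valued reward function to within $\Delta$.

After exploring, choose the mixture of policies whose estimated return is closest to $\mathbb W$. Draw a policy from it independently in each remaining episode. By Hoeffding's inequality in each coordinate, with probability $1-p$,
$$\operatorname{dist}(\mathbf W^K,\mathbb W)\le\delta+2\sqrt d\,\Delta+\frac{Rn}K+R\sqrt{\frac{\ln(4d/p)}K}.$$
This bound also holds trivially if $n>K$. Take $\Delta=K^{-1/3}$. ∎

**Proof of Theorem 5, part 2.** A closed subset of $\mathbb R^d$ in which nearest points are always unique is convex (Motzkin, 1935). So some point $z$ has two distinct nearest points $w_1,w_2\in\mathbb W$, at a distance $r>0$. Put $w(t)=w_1+t(w_2-w_1)$. The open ball of radius $r$ about $z$ misses $\mathbb W$. Hence, for $t\in[0,1]$,
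$$\operatorname{dist}(w(t),\mathbb W)\ge\frac{r^2-\|w(t)-z\|^2}{2r}=\frac{t(1-t)\|w_1-w_2\|^2}{2r}. \tag{7}$$

Choose $\zeta>0$ such that $w(-\zeta)$ and $w(1+\zeta)$ lie in $[0,H-1]^d$. The first step pays zero and leads to one of two absorbing states, whose total returns are these two points.

Let $\Delta=K^{-1/3}$. In the first MDP, the two actions have mean returns $w(0)$ and $w(1-\Delta)$. In the second, they have mean returns $w(\Delta)$ and $w(1)$. In MDP $i$, action $i$ makes the target point-satisfiable. Call the other action *wrong*.

All transition probabilities at the first step are bounded away from $0$ and $1$, and they differ by at most $\Delta$ between the two MDPs. The laws of the first $n=\lceil K^{2/3}\rceil$ episodes therefore have Kullback–Leibler divergence $O(n\Delta^2)=O(1)$. By the Bretagnolle–Huber inequality, in one of the MDPs the wrong action is played at least $n/2$ times with probability bounded below.

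On that event, the average of the mean returns of the $K$ chosen actions is $w(t)$ for some $t\in[\Delta/4,1-\Delta/4]$. By Azuma–Hoeffding, with probability tending to one, $\mathbf W^K=w(t')$ with $|t'-t|\le\Delta/8$. Inequality (7) then gives a distance of order $K^{-1/3}$. ∎
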